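\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Th}{\mathcal{T}_h}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\Ag}{\mathbf{A}_g}
\newcommand{\Sg}{\mathbf{S}_g}
\newcommand{\trans}{\mathrm{T}}
\newcommand{\RM}{\mathrm{RM}}
\newcommand{\tang}{\mathsf{tang}}
\newcommand{\jmp}[1]{[\![#1]\!]}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title[Shape-independent HDG preconditioners]{Shape-independent block-diagonal
preconditioners for divergence-conforming HDG methods in the plane, and the
cost of holes}
\author{Claude}
\date{Autonomous unpublished manuscript}

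\begin{abstract}
We construct a block-diagonal preconditioner for the condensed
$H$(div)-conforming HDG scheme of fixed degree for the generalized Stokes and
linear elasticity equations with constant coefficients on a polygon. The mesh
need only be shape-regular, and each boundary edge may carry a clamped,
traction-free, slip or Robin condition. The condition number is bounded
independently of the mesh size and grading, the model parameters, the boundary
conditions and the polygon. For $N$ triangles and $m$ holes, after an
$O(N\log N)$ preprocessing of the mesh, the preconditioner is set up in
$O(N+m^{3/2}\log^3N)$ and applied in $O(N+m\log^3N)$ exact arithmetic
operations. Both costs are $O(N)$ on every simply connected polygon.
Conversely, every polynomially conditioned dense linear system of order $n$
reduces to polylogarithmically many elasticity problems on a graded mesh with
$O(n^2\log n)$ triangles and fewer than $n^2$ holes.
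\end{abstract}
\maketitle

\section{Introduction}
Hybridizable discontinuous Galerkin (HDG) methods \cite{CGL} reduce a discrete
problem to unknowns on the mesh skeleton. Their divergence-conforming variants
conserve mass exactly in incompressible flow \cite{LS} and do not lock in
elasticity \cite{FLLS}. Static condensation leaves a saddle point system, which
one would like to solve with work proportional to its size, whatever the data.

On a fixed domain, uniformity in the model parameters is well understood. The
pressure preconditioner of Cahouet and Chabard \cite{CC} was analyzed in
\cite{BP,MW,OPR}, and without convexity in \cite{MSW}. Fu and Kuang \cite{FK}
carried it over to the condensed $H$(div)-conforming HDG scheme, for flow and
elasticity at once. They assume a convex domain, a quasi-uniform mesh and
Dirichlet data. See \cite{HLR} for another HDG scheme. The experiments in
\cite{FK} also show what is left open: the iteration counts depend on the shape
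of the domain.

Two constants of the domain enter this theory. The inf-sup constant degenerates
in narrow channels \cite{CO}, and Korn's constant degenerates in slender bodies
with a free boundary. The first effect has been treated for stretched domains
\cite{Dob,SKKM} and for periodic pillars \cite{XXZGX}. Xin, Xie and Gong
\cite{XXG} recently showed that, for steady no-slip flow, the continuous
pressure norm is equivalent to a distance-weighted sum norm, with constants
controlled by the Hardy constant of the domain. These results do not cover a
degenerate Korn constant, and they do not bound the cost of the inner solves.

Cost bounds that ignore the geometry come from combinatorial preconditioning.
Scalar problems can be solved in nearly linear time \cite{ST,BHV}, and planar
graph Laplacians in linear time \cite{KM07}. For planar stiffly connected
trusses of size $N$ with well-shaped triangles, and with comparable edge lengths
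and stiffnesses, Daitch and Spielman \cite{DS} need about $N^{5/4}$ operations.
Kyng et al.\ \cite{KPSZ} treat certain three-dimensional trusses under similar
restrictions, and they ask whether such restrictions are necessary. General
nonplanar trusses are as hard as arbitrary linear systems \cite{KZ}. For
elasticity on an arbitrary shape-regular mesh of an arbitrary simply connected
polygon, the best bound we know of is that of nested dissection \cite{LRT},
namely $O(N^{3/2})$ with classical matrix multiplication.

In this paper we show that, in the plane, the cost is governed by the topology of
the domain and not by its shape. We consider the scheme of \cite{FK} with fixed
degree and constant coefficients, on any shape-regular mesh with $N$ triangles of
any polygon with $m$ holes. The boundary condition may change from edge to edge.
We construct a deterministic block-diagonal preconditioner whose condition number
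depends only on the smallest mesh angle, the degree and the penalty parameter.
After a preprocessing of the mesh in $O(N\log N)$ operations, it is set up in
$O(N+m^{3/2}\log^3N)$ operations and applied in $O(N+m\log^3N)$ operations
(Theorem~\ref{thm:main}). Both costs are linear as long as
$m=O(N^{2/3}/\log^2N)$. The term $m^{3/2}$ is the cost of Gaussian elimination
for a dense matrix of order $\sqrt m$. We show that on graded meshes, up to
logarithmic factors, a polynomially conditioned dense problem of that order
cannot be avoided, even for a homogeneous compressible material
(Theorem~\ref{thm:hard}).

The construction is an auxiliary space method \cite{Xu96}. We use the Korn and
inf-sup inequalities only on squares whose size is comparable to their distance
from the boundary. Such a Whitney localization of the pressure also underlies
\cite{XXG}. On the squares we use the multilevel method of \cite{BPX} on
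auxiliary dyadic grids, in the spirit of \cite{GWX}. The pressure weights come
from the Woodbury formula of \cite{FK}. Everything else is placed in a coarse
space, which may have a fixed fraction of all unknowns. The main point is that
this coarse problem can nevertheless be factorized \emph{exactly} in linear time
when there are few holes. The closest precedent is the direct solver of
Khoromskij and Melenk \cite{KhM}, which has linear-polylogarithmic cost on
boundary concentrated meshes of a fixed domain. We also draw on small separators
in hyperbolic geometry \cite{KB}, on tree decompositions of planar graphs of small
radius \cite{RS,DFHT}, and on the idea of a thick--thin decomposition, used for
conformal maps in \cite{Bis}.

All operation counts refer to exact real arithmetic, with square roots and
rounding to a dyadic grid at unit cost. We have not optimized constants, and we
report no numerical experiments.

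Section~\ref{sec:hdg} describes the scheme and its condensation.
Section~\ref{sec:pre} constructs the two blocks of the preconditioner and proves
their uniformity. Section~\ref{sec:cost} contains the upper and lower complexity
bounds, and Section~\ref{sec:end} concludes.

\section{$H$(div)-conforming HDG for the Model Problem}\label{sec:hdg}
\subsection{Notation and finite element spaces}
Let $\Omega\subset\R^2$ be a bounded connected open set whose boundary consists
of $m+1$ disjoint simple closed polygons. Its \emph{holes} are the $m$ bounded
components of $\Omega^c$. We put $\delta(x)=\dist(x,\Omega^c)$. Let $\Th$ be a
conforming triangulation of $\Omega$ with $N\ge2$ triangles, all of whose angles
are at least $\vartheta>0$. A triangle $K$ has diameter $h_K$, and an edge $F$ has
unit normal $n$ and unit tangent $t$. We write $\tang(v)=(v\cdot t)t$.

The constants in $\lesssim$, $\simeq$ and $O(\cdot)$ depend only on $\vartheta$,
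the degree $k\ge1$ and the penalty parameter $\alpha$ below. We identify discrete
functions with coefficient vectors, write $\mat A[x]=\langle\mat Ax,x\rangle$, and
compare symmetric matrices as quadratic forms. An unmarked norm $\|\cdot\|$ of a
function is the $L^2$ norm.

Triangles with a common vertex have comparable diameters. Let $h$ be the
continuous piecewise linear function whose value at a vertex is the largest
diameter of a triangle containing it. Then
\begin{equation}\label{eq:h}
h_K\le h\lesssim h_K\ \text{ on }K,\qquad |\nabla h|\le L,\qquad\text{where }
1\le L\lesssim1 .
\end{equation}

Let $V_h^k$ be the $H(\mathrm{div})$-conforming piecewise polynomial fields of
degree $k$. Let $\widehat V_h^{k-1}$ be the tangential edgewise polynomials of
degree $k-1$, and $Q_h^{k-1}$ the discontinuous piecewise polynomials of degree
$k-1$. The \emph{trace} of $\underline v=(v,\widehat v)\in
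V_h^k\times\widehat V_h^{k-1}$ is $\gamma=(v\cdot n)n+\widehat v$. On an edge it
lies in
\[
\Gamma(F)=\mathcal P^k(F)\,n\oplus\mathcal P^{k-1}(F)\,t .
\]
We denote by $\Pi$ the edgewise $L^2$ projection onto $\Gamma(F)$, and by $\Pi_0$
the $L^2$ projection onto the piecewise constants $\overline Q_h$. The space of
infinitesimal rigid motions is $\RM$. Along a line, a rigid motion has a constant
tangential component and an affine normal component. So its restriction to $F$
belongs to $\Gamma(F)$, and this restriction determines it.

\subsection{Model problem and the HDG scheme}
Let $\mu>0$, $\tau\ge0$ and $0<\lambda\le\infty$ be constants, and let $D(u)$ be the
symmetric gradient. We consider
\begin{equation}\label{eq:model}
-\nabla\cdot(2\mu D(u))+\tau u+\nabla p=f,\qquad
\nabla\cdot u+\lambda^{-1}p=0\qquad\text{in }\Omega .
\end{equation}
On each boundary edge, any subset of the two components $u\cdot n$, $u\cdot t$ is
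required to vanish. In the remaining directions we require
$(2\mu D(u)-pI)n+\beta u$ to vanish, where $\beta$ is an arbitrary edgewise
constant symmetric positive semidefinite matrix. Let
$\Gamma_h\subset\prod_F\Gamma(F)$ be the traces that satisfy the essential
conditions.

Following \cite{LS,FK}, let $P$ be the edgewise $L^2$ projection onto polynomials
of degree $k-1$, and define the symmetric form $a$ by
\begin{align*}
a(\underline v,\underline v)={}&\tau\|v\|^2
+\langle\beta\gamma,\gamma\rangle_{\partial\Omega}\\
&+2\mu\sum_{K}\Big(\|D(v)\|_K^2
-2\langle D(v)n,\tang(v-\widehat v)\rangle_{\partial K}
+\frac{\alpha k^2}{h_K}\|P\,\tang(v-\widehat v)\|_{\partial K}^2\Big).
\end{align*}
The scheme seeks $\underline u_h$ with trace in $\Gamma_h$ and $p_h\in Q_h^{k-1}$
such that
\[
a(\underline u_h,\underline v)-(p_h,\nabla\cdot v)=(f,v),\qquad
(\nabla\cdot u_h,q)+\lambda^{-1}(p_h,q)=0
\]
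for all $(\underline v,q)$ in the same spaces. Since $D(v)n$ has degree $k-1$, the
inverse trace inequality applies to the middle term of the sum. We fix $\alpha$ so
large that omitting this term changes $a$ by at most a constant factor.

\subsection{Matrix formulation and static condensation}
Eliminating the interior velocities and the mean-free part of the pressure on each
triangle takes $O(N)$ operations. It leaves a system on
$\Gamma_h\times\overline Q_h$ with matrix
\begin{equation}\label{eq:sys}
\begin{bmatrix}\Ag&\mat B^\trans\\ \mat B&-\lambda^{-1}\mat M\end{bmatrix},
\qquad
\langle\mat B\gamma,p\rangle=-\sum_Kp_K\int_{\partial K}\gamma\cdot n,\qquad
\mat M[p]=\|p\|^2 .
\end{equation}
Here $\Ag[\gamma]$ is the minimum of
$a(\underline v,\underline v)+\lambda\|(I-\Pi_0)\nabla\cdot v\|^2$ over all
$\underline v$ with trace $\gamma$; see \cite[Sections 2.3 and 3.1]{FK}. For
$\lambda=\infty$ the last term is a constraint. The negative Schur complement is
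\[
\Sg=\lambda^{-1}\mat M+\mat B\Ag^{-1}\mat B^\trans,\qquad
\Sg[p]=\lambda^{-1}\|p\|^2
+\sup_{\gamma}\frac{\langle\mat B\gamma,p\rangle^2}{\Ag[\gamma]} .
\]
The matrices $\Ag$ and $\Sg$ may have kernels, consisting of rigid motions and of
constants. In that case we work modulo these kernels, with compatible data.

For $\gamma\in\Gamma_h$, let $r_K=r_K(\gamma)\in\RM$ minimize
$\|(\gamma-r_K)\cdot n\|_{\partial K}$, and put
\[
A_K(\gamma)=\mu h_K^{-1}\|\gamma-r_K\|_{\partial K}^2
+\tau h_K\|\gamma\cdot n\|_{\partial K}^2 .
\]
By scaling, $\|r\|_{\partial K}\simeq\|r\cdot n\|_{\partial K}$ for $r\in\RM$. Hence
\begin{equation}\label{eq:rK}
\|r_K\|_{\partial K}\lesssim\|\gamma\cdot n\|_{\partial K},\qquad
\|\gamma-r_K\|_{\partial K}\simeq\min_{r\in\RM}\|\gamma-r\|_{\partial K}.
\end{equation}

\begin{lemma}\label{lem:energy}
For all $\gamma\in\Gamma_h$ we have
$\Ag[\gamma]\simeq\sum_KA_K(\gamma)
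+\langle\beta\gamma,\gamma\rangle_{\partial\Omega}$.
\end{lemma}
\begin{proof}
Let $\underline v$ have trace $\gamma$. Korn's inequality on $K$ gives $r\in\RM$
with $h_K^{-1}\|v-r\|_{\partial K}^2\lesssim\|D(v)\|_K^2$. Moreover,
$\gamma-r=\Pi(v-r)-P\,\tang(v-\widehat v)$ and
$h_K\|\gamma\cdot n\|_{\partial K}^2\lesssim\|v\|_K^2$. With \eqref{eq:rK}, this
bounds $\Ag$ from below.

Conversely, the divergence maps the fields in $\mathcal P^k(K)^2$ with zero normal
trace onto the mean-free polynomials of degree $k-1$. So there is
$e\in\mathcal P^k(K)^2$ with constant divergence, with
$e\cdot n=(\gamma-r_K)\cdot n$, and with
$\|e\|_K^2\lesssim h_K\|(\gamma-r_K)\cdot n\|_{\partial K}^2$. Take $v=r_K+e$ and
$\widehat v=\tang(\gamma)$. The term with $\lambda$ vanishes, and inverse
inequalities together with \eqref{eq:rK} give the upper bound.
\end{proof}

We shall use the Jacobi-type matrices
\begin{align*}
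\mat J_u[\gamma]&=\sum_K\big(\mu h_K^{-1}\|\gamma\|_{\partial K}^2
+\tau h_K\|\gamma\cdot n\|_{\partial K}^2\big)
+\langle\beta\gamma,\gamma\rangle_{\partial\Omega},\\
\mat J_p[q]&=\sum_K\Big(\frac1\lambda+\frac1{\mu+\tau h_K^2}\Big)\|q\|_K^2 .
\end{align*}
The first has one block per edge and the second is diagonal. We also use the
expression $\mat J_p[q]$ for $q\in L^2(\Omega)$. A rigid motion has no flux through
$\partial K$, so
$(\mu+\tau h_K^2)|\int_{\partial K}\gamma\cdot n|^2\lesssim h_K^2A_K(\gamma)$.
Together with Lemma~\ref{lem:energy} this gives
\begin{equation}\label{eq:jac}
\Ag\lesssim\mat J_u,\qquad \Sg\lesssim\mat J_p .
\end{equation}
Finally, the trace and Poincar\'e inequalities give, for $v\in H^1(K)^2$,
\begin{equation}\label{eq:Pi}
A_K(\Pi v)\lesssim(\mu+\tau h_K^2)\|\nabla v\|_K^2+\tau\|v\|_K^2 .
\end{equation}

\section{Block-diagonal Preconditioners for the Condensed System}\label{sec:pre}
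Each block of the preconditioner is the sum of a Jacobi term, a multilevel term
and a coarse solve. We use the standard criterion for additive methods
\cite{Xu92}. A sum of three terms $\mat E_i\mat H_i^{-1}\mat E_i^\trans$ is
spectrally equivalent to $\mat A^{-1}$ if
\begin{enumerate}[label=(\roman*),leftmargin=25pt]
\item $\mat A[\mat E_ix_i]\lesssim\mat H_i[x_i]$ for all $x_i$, and
\item every $x$ can be written as $\sum_i\mat E_ix_i$ with
$\sum_i\mat H_i[x_i]\lesssim\mat A[x]$.
\end{enumerate}
For the coarse term we shall have
$\mat H_i\simeq\mat E_i^\trans\mat A\mat E_i$. Its part of (ii) then follows from
the other two parts, by (i) and the triangle inequality.

\subsection{Auxiliary spaces}\label{sec:aux}
A \emph{node} is a pair $\nu=(z_\nu,R_\nu)$ with $R_\nu\in2^{\mathbb Z}$ and
$z_\nu\in R_\nu\mathbb Z^2$. Let $\phi_\nu$ be the bilinear hat function at $z_\nu$
on the grid of width $R_\nu$. Put $C_0=1+5L$ and $\Lambda=10C_0$, and define
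\begin{align*}
\cN&=\{\nu:\ \delta(z_\nu)\ge\Lambda R_\nu,\ \ h(z_\nu)\le3LR_\nu\},\\
\cN(\ell)&=\{\nu\in\cN:\ R_\nu\le\ell\},\qquad 0<\ell\le\infty,\\
\cW&=\{a\in\cN:\ 2\Lambda R_a\le\delta(z_a)\le8\Lambda R_a\}.
\end{align*}
Let $U_\nu$ be the square with center $z_\nu$ and half-side $C_0R_\nu$. If
$\nu\in\cN$, then $\overline U_\nu\subset\Omega$, and \eqref{eq:h} shows that
\begin{equation}\label{eq:meet}
K\cap\operatorname{supp}\phi_\nu\ne\emptyset\quad\Longrightarrow\quad
h_K\le5LR_\nu\ \text{ and }\ K\subset\overline U_\nu .
\end{equation}
For $a\in\cW$ we have $\delta\simeq R_a$ on the doubled square $2U_a$. These
squares therefore have bounded overlap.

For $a\in\cW$, let $\eta_a$ be the piecewise linear nodal interpolant on $\Th$ of
$\phi_a/\max\{1,\sum_{b\in\cW}\phi_b\}$. Then
\[
0\le\eta_a\le1,\qquad|\nabla\eta_a|\lesssim R_a^{-1},\qquad
\operatorname{supp}\eta_a\subset\overline U_a .
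\]
The \emph{layer} is the set of triangles on which $\sum_a\eta_a$ is not identically
one. It contains every triangle that touches $\partial\Omega$. We claim that
\begin{equation}\label{eq:layer}
\delta\lesssim h_K\quad\text{on every layer triangle }K .
\end{equation}
Indeed, $K$ has a vertex $x$ with $\sum_{b\in\cW}\phi_b(x)<1$. If $\delta(x)>0$,
choose a dyadic $R$ with $3\Lambda R\le\delta(x)<6\Lambda R$. One of the nodes
$(z,R)$ surrounding $x$ is not in $\cW$. This forces $h(z)>3LR$, and hence
$h(x)\ge R$.

The coarse velocity space $\Gamma_c\subset\Gamma_h$ is generated by the basis
functions on the edges of layer triangles, and by the functions $\Pi(\eta_ar)$ with
$a\in\cW$ and $r$ in a basis of $\RM$. The coarse pressure space
$Q_c\subset\overline Q_h$ is generated by the indicators of layer triangles and by
the functions $\Pi_0\eta_a$. Let $\mat P_u$ and $\mat P_p$ be the matrices with these
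generators as columns. They have $O(1)$ entries per row. The generators may be
linearly dependent. Inverting a coarse matrix then means taking any solution of
the consistent coarse system.

\begin{lemma}\label{lem:frame}
Let $0<\ell\le\infty$ and
$\|f\|_{1,\ell}^2=\|\nabla f\|^2+\ell^{-2}\|f\|^2$.
\begin{enumerate}[label=(\alph*),leftmargin=25pt]
\item For all coefficients $c_\nu$ we have
$\|\sum_{\nu\in\cN(\ell)}c_\nu\phi_\nu\|_{1,\ell}^2\lesssim\sum c_\nu^2$.
\item Let $f_a\in H_0^1(U_a)$ for $a\in\cW$. Then
$\sum_af_a=\sum_{\nu\in\cN(\ell)}c_\nu\phi_\nu+g$, where
\[
\sum c_\nu^2+\|g/h\|^2+\|g\|_{1,\ell}^2\lesssim\sum_a\|f_a\|_{1,\ell}^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $w_R$ be the part of the sum with $R_\nu=R$, and let $b_R$ be the Euclidean
norm of its coefficients. Then $\|w_R\|\simeq Rb_R$ and
$\|\nabla w_R\|\lesssim b_R$. Let $R'\le R$. Since $w_R$ is harmonic on each grid
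square, integration by parts and the inverse trace inequality give
$|(\nabla w_R,\nabla w_{R'})|\lesssim(R'/R)^{1/2}b_Rb_{R'}$. Summing geometric
series proves (a).

(b) By bounded overlap it suffices to treat one function $f=f_a$, provided that
all functions constructed are supported in $2U_a$. Let $I_Rf$ be the piecewise
bilinear function whose value at each node of width $R$ is the mean of $f$ over
the support of its hat. The operator $I_R$ is local and $L^2$-stable, and it
reproduces affine functions. Splitting the Fourier transform of $f$ at
$|\xi|=1/R$, we get
\[
\sum_RR^{-2}\|f-I_Rf\|^2\lesssim
\int\sum_RR^{-2}\min\{1,R^4|\xi|^4\}\,|\widehat f(\xi)|^2\,d\xi
\lesssim\|\nabla f\|^2 .
\]
Let $R_*$ be the largest dyadic number not exceeding $\min\{\ell,R_a\}$. By
Friedrichs' inequality, $R_*^{-1}\|f\|\lesssim\|f\|_{1,\ell}$. Expand
\[
f=I_{R_*}f+\sum_{R<R_*}(I_R-I_{2R})f=\sum_\nu c_\nu\phi_\nu ,
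\]
where each term is written in the hats of its own width. Then
$\sum c_\nu^2\lesssim\|f\|_{1,\ell}^2$. All hats that occur are supported in
$2U_a$, so their nodes satisfy $\delta(z_\nu)\ge\Lambda R_a\ge\Lambda R_\nu$.

Let $g=\sum_Rg_R$ collect, width by width, the terms with $h(z_\nu)>3LR_\nu$. The
other terms belong to $\cN(\ell)$. By \eqref{eq:h}, $g_R(x)\ne0$ implies
$R\le h(x)$. Therefore
\[
|g(x)|^2\le\Big(\sum_{R\le h(x)}R^2\Big)\sum_RR^{-2}|g_R(x)|^2
\lesssim h(x)^2\sum_RR^{-2}|g_R(x)|^2 ,
\]
and $\|g/h\|^2\lesssim\sum c_\nu^2$. The bound on $\|g\|_{1,\ell}$ follows from (a).
\end{proof}

\subsection{Preconditioner for the stiffness matrix $\Ag$}
Let $\ell_u=(\mu/\tau)^{1/2}\in(0,\infty]$ and
$\mat A_c=\mat P_u^\trans\Ag\mat P_u$. With the unit vectors $e_1,e_2$, define
\begin{equation}\label{eq:preA}
\mat Y=\mat J_u^{-1}+\frac1\mu\sum_{\nu\in\cN(\ell_u)}\sum_{i=1}^2
\Pi(\phi_\nu e_i)\,\Pi(\phi_\nu e_i)^\trans,\qquad
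\widetilde{\mat A}_g^{-1}=\mat Y+\mat P_u\mat A_c^{-1}\mat P_u^\trans .
\end{equation}

\begin{theorem}[Stiffness block]\label{thm:A}
We have $\widetilde{\mat A}_g\simeq\Ag$.
\end{theorem}
\begin{proof}
Condition (i) for the Jacobi term is \eqref{eq:jac}. Let
$v=\sum_{\nu\in\cN(\ell_u)}c_\nu\phi_\nu$ with $c_\nu\in\R^2$. This field vanishes
on $\partial\Omega$, and by \eqref{eq:meet} we have $\tau h_K^2\lesssim\mu$ on every
triangle that meets its support. So \eqref{eq:Pi} and Lemma~\ref{lem:frame}(a) give
$\Ag[\Pi v]\lesssim\mu\sum|c_\nu|^2$.

For (ii), let $\gamma\in\Gamma_h$. Choose for each mesh vertex $z$ a triangle
$K(z)$ containing it. Let $w$ be the continuous piecewise linear field with
$w(z)=r_{K(z)}(z)$. Two triangles at $z$ are joined by a chain of $O(1)$ triangles
with common edges. For consecutive triangles $K',K''$ with common edge $F$,
\[
|r_{K'}(z)-r_{K''}(z)|\lesssim|F|^{-1/2}
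\big(\|\gamma-r_{K'}\|_F+\|\gamma-r_{K''}\|_F\big).
\]
With \eqref{eq:rK} and Lemma~\ref{lem:energy}, this yields
\begin{equation}\label{eq:w}
\mu\sum_K\|w-r_K\|_{L^\infty(K)}^2+\mu\|D(w)\|^2+\tau\|w\|^2\lesssim\Ag[\gamma].
\end{equation}
Let $\gamma'$ vanish on the edges of layer triangles and equal $\gamma-\Pi w$ on
all other edges. Since $\gamma-\Pi w=(\gamma-r_K)-\Pi(w-r_K)$ on $\partial K$,
\eqref{eq:w} gives $\mat J_u[\gamma']\lesssim\Ag[\gamma]$.

For $a\in\cW$, let $r_a$ be the $L^2(U_a)$ projection of $w$ onto $\RM$, and put
$f_a=\eta_a(w-r_a)$. By Korn's inequality on a square,
\[
\mu\|f_a\|_{1,\ell_u}^2\lesssim\mu\|D(w)\|_{U_a}^2+\tau\|w\|_{U_a}^2 .
\]
Lemma~\ref{lem:frame}(b), applied to each component, now gives $\sum_af_a=v+g$
with $v=\sum_{\nu\in\cN(\ell_u)}c_\nu\phi_\nu$ and
\[
\mu\Big(\sum|c_\nu|^2+\|g/h\|^2+\|g\|_{1,\ell_u}^2\Big)\lesssim\Ag[\gamma].
\]
If $h_K\le5L\ell_u$, the trace inequality bounds the contribution of $K$ to
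$\mat J_u[\Pi g]$ by a multiple of $\mu(\|g/h\|_K^2+\|\nabla g\|_K^2)$. Otherwise
$v=0$ on $K$ by \eqref{eq:meet}. Then $g$ is a quadratic polynomial on $K$, and the
contribution is $O(\tau\|g\|_K^2)$. As $g=0$ on $\partial\Omega$, we obtain
$\mat J_u[\Pi g]\lesssim\Ag[\gamma]$.

Write $\gamma=(\gamma'+\Pi g)+\Pi v+\gamma_c$. On an edge that belongs to no layer
triangle, $\gamma_c=\Pi(w-\sum_af_a)=\sum_a\Pi(\eta_ar_a)$. Hence
$\gamma_c\in\Gamma_c$, and (ii) follows.
\end{proof}

\subsection{Preconditioner for the Schur complement $\Sg$}
Put $\theta=\lambda/(\mu+\lambda)$ and $\ell_p=((\mu+\lambda)/\tau)^{1/2}$, with
$\theta=1$ if $\lambda=\infty$. Define
\[
\mat B_c=\mat P_p^\trans\mat B\mat P_u,\qquad
\mat C_c=\mat P_p^\trans(\lambda^{-1}\mat M+\mat B\mat Y\mat B^\trans)\mat P_p,
\qquad \mat S_c=\mat C_c+\mat B_c\mat A_c^{-1}\mat B_c^\trans .
\]
Then $\mat S_c=\mat P_p^\trans(\lambda^{-1}\mat M
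+\mat B\widetilde{\mat A}_g^{-1}\mat B^\trans)\mat P_p
\simeq\mat P_p^\trans\Sg\mat P_p$ by Theorem~\ref{thm:A}. No inf-sup condition is
needed for the coarse pair. We set
\begin{equation}\label{eq:preS}
\widetilde{\mat S}_g^{-1}=\mat J_p^{-1}
+\tau\theta^2\sum_{\nu\in\cN(\ell_p)}(\Pi_0\phi_\nu)(\Pi_0\phi_\nu)^\trans
+\mat P_p\mat S_c^{-1}\mat P_p^\trans .
\end{equation}
For $\tau=0$ the middle term is absent. In the proofs below, the functions whose
norms carry a factor $\tau^{-1}$ are then zero.

We start with a statement on a square $U$. For $q\in L^2(U)$ let
\[
\sigma_U(q)=\sup_{v\in H_0^1(U)^2}
\frac{(q,\nabla\cdot v)^2}{\mu\|\nabla v\|^2+\tau\|v\|^2}.
\]
We quote the uniform inf-sup condition for the generalized Stokes problem
\cite{MW,MSW}. If $q$ has mean zero, then
\begin{equation}\label{eq:cc}
\inf_{q=q_1+q_2}\big(\mu^{-1}\|q_1\|_U^2+\tau^{-1}\|\nabla q_2\|_U^2\big)
\lesssim\sigma_U(q).
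\end{equation}
The constant does not depend on $\mu$ and $\tau$. By scaling it is the same for
all squares.

\begin{lemma}\label{lem:local}
Let $q\in L^2(U)$ have mean $\overline q$. Then $q=\overline q+q'+q''$, where $q'$
and $q''$ have mean zero and
\[
\Big(\frac1\lambda+\frac1\mu\Big)\|q'\|_U^2
+\frac1{\tau\theta^2}\big(\|\nabla q''\|_U^2+\ell_p^{-2}\|q''\|_U^2\big)
\lesssim\frac1\lambda\|q\|_U^2+\sigma_U(q).
\]
\end{lemma}
\begin{proof}
Expand $q-\overline q$ in orthonormal Neumann eigenfunctions of $U$, with
eigenvalues $s_j>0$ and coefficients $q_j$. The left side of \eqref{eq:cc} for
$q-\overline q$ equals $\sum_jq_j^2s_j/(\tau+\mu s_j)$. The scalar form of the
Woodbury formula in \cite{FK} is
\[
\Big(\frac1\lambda+\frac{s}{\tau+\mu s}\Big)^{-1}
=\Big(\frac1\lambda+\frac1\mu\Big)^{-1}+\frac{\tau\theta^2}{s+\ell_p^{-2}} .
\]
Split each $q_j$ in the ratio of the two terms on the right. The left side of the
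claim becomes $\sum_jq_j^2(\lambda^{-1}+s_j/(\tau+\mu s_j))$, and \eqref{eq:cc}
finishes the proof.
\end{proof}

The next lemma passes from the discrete norm to the continuous local norms. It
is a version of Verf\"urth's argument \cite{Ver}.

\begin{lemma}\label{lem:ver}
For $p\in\overline Q_h$, let $\widetilde p$ be the continuous piecewise linear
function with vertex values $\widetilde p(z)=p_{K(z)}$. Then
\[
\mat J_p[p-\widetilde p]+\lambda^{-1}\|\widetilde p\|^2
+\sum_{a\in\cW}\sigma_{U_a}(\widetilde p)\lesssim\Sg[p].
\]
\end{lemma}
\begin{proof}
Test with $\gamma=-|F|\jmp p\,(\mu+\tau|F|^2)^{-1}n$ on interior edges and
$\gamma=0$ on $\partial\Omega$. By \eqref{eq:jac},
\[
\sum_{F\not\subset\partial\Omega}\frac{|F|^2\jmp p^2}{\mu+\tau|F|^2}\lesssim\Sg[p].
\]
On $K$, the difference $p-\widetilde p$ is bounded by the sum of the jumps across
the interior edges touching $K$. Also $\|\widetilde p\|\lesssim\|p\|$. This bounds
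the first two terms.

Let $v\in H_0^1(\Omega)^2$, and let $v_h$ be its piecewise linear Cl\'ement
interpolant with zero boundary values. If $\omega_K$ is the union of the triangles
touching $K$, then $\|v_h\|_K\lesssim\|v\|_{\omega_K}$ and
\[
h_K^{-1}\|v-v_h\|_K+\|\nabla v_h\|_K\lesssim
\min\{\|\nabla v\|_{\omega_K},\,h_K^{-1}\|v\|_{\omega_K}\}.
\]
We have
\[
(\widetilde p,\nabla\cdot v)=-(\nabla\widetilde p,v-v_h)
+(\widetilde p-p,\nabla\cdot v_h)-\langle\mat B\Pi v_h,p\rangle .
\]
Use $\|\nabla\widetilde p\|_K\lesssim h_K^{-1}\|\widetilde p-p\|_K$ in the first
term and \eqref{eq:Pi} in the last. It follows that
\[
(\widetilde p,\nabla\cdot v)^2\lesssim
\Sg[p]\,\big(\mu\|\nabla v\|^2+\tau\|v\|^2\big).
\]
Choose $v_a\in H_0^1(U_a)^2$ with
$(\widetilde p,\nabla\cdot v_a)=\mu\|\nabla v_a\|^2+\tau\|v_a\|^2
=\sigma_{U_a}(\widetilde p)$, and take $v=\sum_av_a$. Bounded overlap gives the
bound on the third term.
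\end{proof}

\begin{theorem}[Schur complement block]\label{thm:S}
We have $\widetilde{\mat S}_g\simeq\Sg$.
\end{theorem}
\begin{proof}
For $\tau>0$ we shall use the elementary bounds
\begin{equation}\label{eq:par}
\tau^{-1}\le(\tau\theta^2)^{-1},\qquad
\lambda^{-1}\le(\tau\theta^2)^{-1}\ell_p^{-2}.
\end{equation}
Condition (i) for the Jacobi term is \eqref{eq:jac}. Let
$q=\sum_{\nu\in\cN(\ell_p)}c_\nu\phi_\nu$. By \eqref{eq:meet}, $\Pi_0q$ vanishes on
the triangles touching $\partial\Omega$. Its jump across $F=K\cap K'$ is
$O(\|\nabla q\|_{K\cup K'})$. Thus
$\langle\mat B\gamma,\Pi_0q\rangle^2\lesssim\tau^{-1}\|\nabla q\|^2\Ag[\gamma]$. By
\eqref{eq:par} and Lemma~\ref{lem:frame}(a),
$\Sg[\Pi_0q]\lesssim(\tau\theta^2)^{-1}\sum c_\nu^2$.

For (ii), let $p\in\overline Q_h$. On each $U_a$ write
$\widetilde p=\overline q_a+q_a'+q_a''$ as in Lemma~\ref{lem:local}, and put
$f_a=\eta_aq_a''$. Poincar\'e's inequality on $U_a$ and Lemma~\ref{lem:ver} give
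\[
\mat J_p\Big[\sum_a\eta_aq_a'\Big]
+\frac1{\tau\theta^2}\sum_a\|f_a\|_{1,\ell_p}^2\lesssim\Sg[p].
\]
By Lemma~\ref{lem:frame}(b) and \eqref{eq:par}, $\sum_af_a=q+g$ with
$q=\sum_{\nu\in\cN(\ell_p)}c_\nu\phi_\nu$ and
\[
(\tau\theta^2)^{-1}\sum c_\nu^2+\mat J_p[g]\lesssim\Sg[p].
\]
Let $p_0=\Pi_0(p-\widetilde p+\sum_a\eta_aq_a'+g)$, so that
$\mat J_p[p_0]\lesssim\Sg[p]$. Write $p=p_0+\Pi_0q+p_c$. Outside the layer,
$p_c=\sum_a\overline q_a\Pi_0\eta_a$. Hence $p_c\in Q_c$, and (ii) follows.
\end{proof}

\section{Complexity Results}\label{sec:cost}
To apply \eqref{eq:preA} and \eqref{eq:preS} we must solve systems with the
matrices
\begin{equation}\label{eq:coarse}
\mat A_c\qquad\text{and}\qquad
\mat K_c=\begin{bmatrix}\mat A_c&\mat B_c^\trans\\ \mat B_c&-\mat C_c\end{bmatrix}.
\end{equation}
As for quasi-definite matrices \cite{Van}, symmetric Gaussian elimination works
in any order. To see this, note that $\ker\mat A_c\subset\ker\mat B_c$ by
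Lemma~\ref{lem:energy}, and that $\ker\mat C_c\subset\ker\mat B_c^\trans$ because
$\mat Y$ is positive definite. A zero pivot yields a null vector $(x,y)$ of a leading
principal submatrix. Testing with $(x,-y)$ gives $\mat A_c[x]+\mat C_c[y]=0$, so
$(x,y)$ is a null vector of the whole matrix. The current unknown is therefore
redundant and can be deleted. It remains to find an order with little fill.

\subsection{The geometry of the coarse problem}
Let $\varrho=\delta+h$, and let $d(x,y)$ be the infimum of $\int ds/\varrho$ over
paths from $x$ to $y$ in $\overline\Omega$. Every triangle has $d$-diameter at most
one. Since $|\nabla\varrho|\le L+1$,
\begin{equation}\label{eq:near}
d(x,y)\lesssim1\quad\Longrightarrow\quad
\varrho(y)\simeq\varrho(x)\ \text{ and }\ |x-y|\lesssim\varrho(x).
\end{equation}
Give each mesh edge $F$ the length $|F|/\varrho$, with $\varrho$ evaluated at its
midpoint. The resulting shortest path distance $d_h$ satisfies $d_h\simeq d$ on the
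mesh vertices. Indeed, a segment crossing a triangle can be diverted along two of
its edges, at the price of a factor depending on $\vartheta$.

Let $X$ be a maximal set of mesh vertices with mutual distances $d_h\ge1$. We call
its points \emph{sites}. A shortest path forest rooted at $X$ divides the mesh
vertices into connected \emph{cells} of $d_h$-radius at most one. Contracting the
cells gives a connected planar graph $W$ on $X$. A \emph{boundary site} is one whose
cell contains a vertex on $\partial\Omega$.

Small $d$-balls of a fixed radius about the sites are disjoint. The ball about $y$
contains a disc centered at $y$ or a shape-regular triangle with vertex $y$, of
diameter $\simeq\varrho(y)$. Comparing areas gives the following packing property,
for any $x\in\R^2$ and $R>0$:
\begin{equation}\label{eq:pack}
\#\{y\in X:\ |y-x|\lesssim R,\ \varrho(y)\simeq R\}\lesssim1 .
\end{equation}
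Consequently $W$ has bounded degree, and its graph distance satisfies
$1+d_W\simeq1+d$.

Let $\Lambda_1\ge100$, $0<\epsilon<1/2$ and $\ell_0\in\mathbb N$ be constants to be
fixed. A site $x$ is \emph{thick} if, within $d_W$-distance $\ell_0$ of $x$, there
is either a boundary site or a pair of sites $y_1,y_2$ with
\begin{equation}\label{eq:child}
\epsilon^2\varrho(x)\le\varrho(y_i)\le\epsilon\varrho(x),\qquad
|y_i-x|\le2\Lambda_1\varrho(x),\qquad
|y_1-y_2|\ge10\Lambda_1\epsilon\varrho(x).
\end{equation}
If such a pair exists, we fix one and call its members the \emph{children} of $x$.
All other sites are \emph{thin}. The test takes $O(1)$ operations per site.

\begin{lemma}\label{lem:geo}
The constants can be chosen, depending only on $\vartheta$, so that the following
holds.
\begin{enumerate}[label=(\alph*),leftmargin=25pt]
\item The thin sites form $O(m)$ connected components in $W$. Each component has
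$O(1)$ outgoing edges, and $O(1)$ sites in each dyadic range of $\varrho$.
\item For $j\ge1$, the number of sites at $d_W$-distance more than $j\ell_0$ from
all boundary sites and all thin sites is $O(j2^{-j}N)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Necks.} For a nonempty union $Z$ of holes, put $r_Z=\diam Z$ and
$R_Z=\dist(Z,\Omega^c\setminus Z)$. Call $Z$ a \emph{cluster} if $R_Z>r_Z$. If two
clusters intersect, the one of smaller diameter is contained in the other. So
there are at most $2m$ clusters. The \emph{neck} of a cluster is
\[
\{y:\ 10r_Z\le\dist(y,Z)\le R_Z/10\}\subset\Omega .
\]
For $y$ in the neck, $\delta(y)=\dist(y,Z)$ and $Z=\Omega^c\cap B(y,2\delta(y))$.
Hence different necks are disjoint. A nearest boundary point $z$ of $y$ lies on a
mesh edge contained in $Z$, so $h(y)\le h(z)+L\delta(y)\lesssim\delta(y)$. Thus
$\varrho\simeq\dist(\cdot,Z)$ on the neck. This has two consequences. By
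\eqref{eq:pack}, the neck contains $O(1)$ sites in each dyadic range of $\varrho$.
Also, a path of $d$-length $s$ within the neck changes $\dist(\cdot,Z)$ by a factor
of at most $e^{O(s)}$.

We fix $\Lambda_1$ so large that all neighbors in $W$ of a site $x$ lie in the neck
of $Z$ whenever
\begin{equation}\label{eq:deep}
\Lambda_1r_Z/2\le\dist(x,Z)\le2R_Z/\Lambda_1 .
\end{equation}

\emph{Every thin site satisfies \eqref{eq:deep} for some cluster.} If
$h(y)>2L\delta(y)$, then $h\ge h(y)/2$ on a shortest segment from $y$ to
$\partial\Omega$, and $d(y,\partial\Omega)\le1$. So $\varrho\simeq\delta$ at all points
with $d(y,\partial\Omega)>1$. We shall choose $\epsilon$ first and $\ell_0$ afterwards.
For large $\ell_0$, a thin site $x$ is so far from $\partial\Omega$ that
$\varrho\simeq\delta$ at all points within $d$-distance
$10\Lambda_1\epsilon^{-3/2}$ of it.

Let $R=\delta(x)$, and let $z$ be a nearest boundary point. Suppose that the annulus
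$\{R/\Lambda_1\le|y-z|\le\Lambda_1R\}$ contains a point of $\Omega^c$. Join $x$ to
that point by a circular arc and a radial segment in the annulus. Stop at the first
point $y_2'$ with $\delta=\epsilon^{3/2}R$. Let $y_1'$ be the point of the segment
$[x,z]$ with $\delta=\epsilon^{3/2}R$. Then
\[
d(x,y_i')\le10\Lambda_1\epsilon^{-3/2},\qquad |y_i'-x|\le(\Lambda_1+1)R,\qquad
|y_1'-y_2'|\ge(\Lambda_1^{-1}-\epsilon^{3/2})R .
\]
Take sites $y_i$ with $d(y_i,y_i')\lesssim1$. By \eqref{eq:near},
$\varrho(y_i)\simeq\epsilon^{3/2}R$ and $|y_i-y_i'|\lesssim\epsilon^{3/2}R$, while
$R\le\varrho(x)\lesssim R$. These constants do not depend on $\epsilon$ or $\ell_0$.
For small $\epsilon$, \eqref{eq:child} therefore holds. For large $\ell_0$ we also
have $d_W(x,y_i)\le\ell_0$, which contradicts thinness.

So the annulus lies in $\Omega$. Then $Z=\Omega^c\cap B(z,R/\Lambda_1)$ is a union of
holes with $r_Z\le2R/\Lambda_1$ and $R_Z\ge\Lambda_1R/2$. This is \eqref{eq:deep}.
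In particular, each component of thin sites lies in a single neck.

\emph{Proof of (a).} Suppose that
$\Lambda_2r_Z\le\dist(x,Z)\le R_Z/\Lambda_2$, with a constant $\Lambda_2$ that is
large compared with $\ell_0$. Then all cells within $d_W$-distance $\ell_0$ of $x$
lie in the neck, so none of them belongs to a boundary site. Two sites of the neck
with $\varrho(y_i)\le\epsilon\varrho(x)$ satisfy
$|y_1-y_2|\le2\epsilon\varrho(x)+r_Z\le3\epsilon\varrho(x)$. Hence $x$ is thin. A thin
site with a thick neighbor must therefore lie in one of $O(1)$ dyadic ranges at the
two ends of its neck. So $O(1)$ edges leave the thin sites of each neck. Every
component has an outgoing edge, because boundary sites are thick. This proves (a).

\emph{Proof of (b).} A site $x$ counted in (b) has $j$ full generations of
descendants. By \eqref{eq:child}, all descendants of a site $y$ lie within
Euclidean distance $4\Lambda_1\varrho(y)$ of it. Two siblings therefore have no
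common descendant, and $x$ has $2^j$ distinct descendants in generation $j$. If $y$
is one of them, then
\[
|x-y|\le4\Lambda_1\varrho(x),\qquad
\varrho(y)\le\varrho(x)\le\epsilon^{-2j}\varrho(y).
\]
By \eqref{eq:pack}, a given $y$ arises from $O(j)$ sites $x$. Since $\#X\le3N$,
counting the pairs $(x,y)$ proves (b).
\end{proof}

\subsection{Factorization of the coarse problem}
Let $G$ be a graph with ordered vertices. The \emph{bag} of a vertex $x$ consists of
$x$ and the later vertices that are joined to $x$ by a path whose inner vertices all
precede $x$. If $G$ is the graph of a symmetric matrix, the bag contains the nonzero
pattern of column $x$ of the triangular factor \cite{RTL}. We quote the theorem of
Lipton, Rose and Tarjan \cite{LRT}. For a planar graph with $n$ vertices, one can
find in $O(n\log n)$ operations an order whose bag sizes $b_x$ satisfy
\begin{equation}\label{eq:lrt}
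\sum_xb_x\lesssim n\log(n+1),\qquad\sum_xb_x^2\lesssim n^{3/2}.
\end{equation}

We say that a symmetric matrix is \emph{carried} by $G$ if each unknown $i$ has a
nonempty connected \emph{footprint} $T_i$ of vertices of $G$, and the entry $(i,j)$
vanishes unless $T_i\cap T_j\ne\emptyset$. The \emph{load} of a vertex is the number
of footprints containing it.

\begin{lemma}\label{lem:order}
Order the unknowns of a matrix carried by $G$ according to the last vertex $x(i)$ of
$T_i$. Then the number of nonzeros in column $i$ of the triangular factor is at most
the total load of the bag of $x(i)$.
\end{lemma}
\begin{proof}
A nonzero in position $(j,i)$, with $j$ after $i$, requires a path from $i$ to $j$
through earlier unknowns. The footprints of $i$ and of these unknowns have a
connected union, whose last vertex is $x(i)$. The set $T_j$ meets this union and
contains a vertex not preceding $x(i)$. Walk from $x(i)$ through the union and then
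through $T_j$, until the first vertex of $T_j$ not preceding $x(i)$ is reached. That
vertex belongs to the bag of $x(i)$.
\end{proof}

\begin{theorem}[Exact coarse solve]\label{thm:coarse}
In $O(N\log N)$ operations one can compute from the mesh an order of the coarse
unknowns with the following property. The matrices \eqref{eq:coarse} are factorized
in $O(N+m^{3/2}\log^3N)$ operations, and their factors have $O(N+m\log^3N)$ nonzeros.
\end{theorem}
\begin{proof}
(i) \emph{The matrices are carried by $W$.} The squares $U_\nu$, $\nu\in\cN$, have
$d$-diameter $O(1)$. So each coarse generator has a support of $d$-diameter $O(1)$.
Two generators interact in \eqref{eq:coarse} only through a triangle, an edge or a
function $\phi_\nu$, and hence only at $d$-distance $O(1)$. A $d$-ball of bounded
radius meets the supports of $O(1)$ generators. This follows by comparing areas,
since $R_a\simeq\varrho$ on $U_a$ for $a\in\cW$, and $h_K\simeq\varrho$ on the layer
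by \eqref{eq:layer}. As the footprint of a generator we take a $d_W$-ball of a
suitable fixed radius about a site near its support. All loads are then $O(1)$.

(ii) \emph{Thin components.} For each component $U$ of thin sites, eliminate the
unknowns whose footprints are contained in $U$. Do this in increasing order of
$\varrho$ at the centers of the footprints. Any other footprint meeting $U$ contains
an outgoing edge, so there are $O(1)$ such footprints by Lemma~\ref{lem:geo}(a). When
an unknown is eliminated, it is coupled only to these $O(1)$ unknowns and to unknowns
in $U$ with a comparable value of $\varrho$. Each elimination therefore costs $O(1)$.
Now contract each $U$ to a vertex. The remaining matrix is carried by the contracted
graph, again with loads $O(1)$.

(iii) \emph{Depth.} For each of the $m+1$ boundary polygons, add a vertex joined to
the cells that touch it. The graph is still planar, since it is a minor of the mesh
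graph with one vertex added in each component of $\Omega^c$. Call the added and the
contracted vertices \emph{centers}. Their number is $m'\lesssim m+1$. Add edges to
obtain a triangulation of the sphere; graphs with fewer than four vertices need no
discussion. Take a breadth-first forest rooted at the centers, and let the depth of
a vertex be its distance from them. For a face $f$, let $w_f$ be one plus the
largest depth of a corner.

By Lemma~\ref{lem:geo}(b), $O(j2^{-j}N)$ vertices have depth more than $j\ell_0+1$.
The depths of the corners of a face differ by at most one. By planarity, a set of $s$
vertices spans at most $2s$ faces. Hence
\begin{equation}\label{eq:depth}
\sum_fw_f^3\lesssim N,\qquad\max_fw_f\lesssim\log N .
\end{equation}

(iv) \emph{The dual graph.} Let $G$ be the graph on the faces in which two faces are
adjacent if they share an edge outside the forest. It is planar and has degree at
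most three. It is connected, because the forest has no cycle. By Euler's formula it
has $m'-1$ independent cycles.

For a vertex $v$ of the triangulation, let $\Theta_v$ be the set of faces with a
corner in the subtree rooted at $v$. A closed walk around this subtree visits exactly
these faces. The only forest edge it can cross is the edge from $v$ to its parent,
and it crosses that edge once. So $\Theta_v$ is connected in $G$. Adjacent vertices
have intersecting sets $\Theta_v$, and a face $f$ lies in at most $3w_f$ of them.
Replace each footprint $T$ by $\bigcup_{v\in T}\Theta_v$. The matrix is now carried
by $G$, and $f$ has load $O(w_f)$.

(v) \emph{The order.} First remove vertices of $G$ of degree at most one, for as long
as possible. What remains consists of $O(m')$ vertices of degree three, joined by
$O(m')$ paths. If it is a single cycle, treat one of its vertices as a branch vertex.
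Retain the branch vertices. On each path with inner vertices, also retain an inner
vertex $f_*$ that minimizes $w_f$, and list the other inner vertices moving outward
from $f_*$.

The bag of a vertex $f$ listed so far contains at most $f$, one neighbor of $f$, and
the vertex $f_*$ of its path. Its total load is $O(w_f)$. The retained vertices come
last. Their bags are those of the planar graph obtained by shortening the paths, and
we order them so that \eqref{eq:lrt} holds.

At most $O(w_f)$ unknowns have $x(i)=f$. A column with $s$ nonzeros costs $O(s^2)$
operations. By Lemma~\ref{lem:order}, the work and the fill are bounded by multiples
of
\[
\sum_fw_f^3+(m')^{3/2}\max_fw_f^3
\qquad\text{and}\qquad
\sum_fw_f^2+m'\log(m'+1)\max_fw_f^2 .
\]
Since $m\lesssim N$, the stated bounds follow from \eqref{eq:depth}.

Finally, point location in the mesh and in the Voronoi diagram of the boundary edges
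evaluates $h$ and $\delta$ in $O(\log N)$ operations, after $O(N\log N)$ preparation
\cite{For,Kir}. The set $X$ is found greedily by Dijkstra searches of radius one. By
\eqref{eq:pack}, they visit each mesh vertex $O(1)$ times. One further search gives
the cells. The rest consists of sorting, linear-time graph operations and one use of
\cite{LRT}.
\end{proof}

\subsection{The cost of the solver}
\begin{theorem}[Total cost]\label{thm:main}
Let $\Omega$ be a polygon with $m$ holes and let $\Th$ be a shape-regular mesh with
$N$ triangles. Let the constants $\mu,\tau,\lambda$ and the boundary conditions be as
in Section~\ref{sec:hdg}. After $O(N\log N)$ operations that depend only on the mesh
and the degree, the preconditioner
$\operatorname{diag}(\widetilde{\mat A}_g^{-1},\widetilde{\mat S}_g^{-1})$ is set up
in $O(N+m^{3/2}\log^3N)$ operations and applied in $O(N+m\log^3N)$ operations. With
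it, MINRES reduces the error for \eqref{eq:sys}, in the norm of
$\operatorname{diag}(\Ag,\Sg)$, by a factor $\varepsilon\le1/2$ in
$O(\log(1/\varepsilon))$ steps. All constants depend only on $\vartheta$, $k$ and
$\alpha$.
\end{theorem}
\begin{proof}
We first treat the multilevel sums. Let $\mathcal D$ be the set of dyadic squares
whose side $R$ and center $c$ satisfy $\delta(c)\ge(\Lambda-3)R$ and $h(c)\le6LR$.
Such a square lies in $\Omega$, and $h\le7LR$ on it. Hence
\[
\#\mathcal D\le\int_\Omega\sum_{R\ge h(x)/(7L)}R^{-2}\,dx
\lesssim\int_\Omega h^{-2}\,dx\lesssim N .
\]
Every node of $\cN$ is a corner of a square of $\mathcal D$ of the same width. Every
square of $\mathcal D$ is reached, by passing to parents within $\mathcal D$, from a
square of side $\simeq h_K$ that meets some triangle $K$. So $\mathcal D$, $\cN$ and
the functions $\eta_a$ can be listed in $O(N\log N)$ operations.

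To evaluate $q=\sum_{\nu\in\cN}c_\nu\phi_\nu$, sweep through $\mathcal D$ from parents
to children. On each square store a bilinear polynomial: that of its parent, if the
parent is in $\mathcal D$, plus the terms of its own four corner nodes. If
$\phi_\nu(x)\ne0$ with $\nu\in\cN$, then
\[
h(x)/(5L)\le R_\nu\le\delta(x)/(\Lambda-2).
\]
All dyadic squares containing $x$ with sides in this range belong to $\mathcal D$. So
the polynomial on the smallest of them gives $q(x)$. On a triangle $K$, the function
$q$ is piecewise bilinear on a grid of width $\simeq h_K$. Its projections $\Pi$ and
$\Pi_0$ on $K$ are thus fixed combinations of $O(1)$ point values. The whole map costs
$O(N)$, and so does its transpose, by reversing the sweep.

The matrices $\mat A_c$ and $\mat B_c$ are assembled triangle by triangle in $O(N)$
operations. For $\mat C_c$, color the pressure generators with $O(1)$ colors so that
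no generator interacts with two of the same color. This is possible by step (i) of
the preceding proof. One application of $\mat C_c$ per color recovers all its entries,
at cost $O(N)$. Theorem~\ref{thm:coarse} now gives the two cost bounds.

Scale \eqref{eq:sys} symmetrically by $\operatorname{diag}(\Ag,\Sg)^{-1/2}$. A
singular value decomposition splits the result into blocks $\pm1$ and
$\big[\begin{smallmatrix}1&b\\ b&b^2-1\end{smallmatrix}\big]$ with $0<b\le1$. All
eigenvalues thus have modulus between $(\sqrt5-1)/2$ and $(\sqrt5+1)/2$. The
iteration bound follows from Theorems~\ref{thm:A} and~\ref{thm:S}.
\end{proof}

\subsection{Domains with many holes}
We now show that the dependence on $m$ is a property of the problem. Take
$\mu=\lambda=1$, $\tau=0$ and $\beta=0$. Eliminating the pressure from \eqref{eq:sys}
gives the elastic stiffness matrix $\mat H=\Ag+\mat B^\trans\mat M^{-1}\mat B$. By
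Lemma~\ref{lem:energy}, $\mat H[\gamma]\simeq\sum_KA_K(\gamma)$. A \emph{rough solve}
is any procedure that, given a load $g$, returns $\mat H^{-1}g$ with relative error
at most $1/2$ in the norm of $\mat H$. Reductions to nonplanar trusses were given in
\cite{KZ}. We need a framework without crossings that can be cut from a single
homogeneous sheet.

\begin{theorem}[Dense systems inside planar elasticity]\label{thm:hard}
Let $n\ge2$, and let $\mat G\in\R^{n\times n}$ satisfy $\|\mat G\|_2\le1$ and
$\|\mat G^{-1}\|_2\le\kappa$. In $O(n^2\log(n\kappa))$ operations one can construct a
polygon with $(n-1)^2$ holes, with clamped and traction-free edges, and a mesh with
$N=O(n^2\log(n\kappa))$ triangles whose angles exceed an absolute constant, such that
the following holds. Any system $\mat Gw=b$ can be solved to relative Euclidean
accuracy $\varepsilon\le1/2$ in $O(\log(n\kappa)\log(n\kappa/\varepsilon))$ steps,
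each consisting of one rough solve and $O(N)$ further operations.
\end{theorem}
\begin{proof}
(i) \emph{A framework.} Put $\xi_{ij}=G_{ij}/100$ for $1\le i,j\le n$, and
$\xi_{i0}=\xi_{i,n+1}=0$. Place joints at $z_{ij}=(i+\xi_{ij},j)$. Join $z_{ij}$ to
$z_{i,j+1}$ for $0\le j\le n$, and to $z_{i+1,j}$ for $i<n$ and $1\le j\le n$. The
joints in rows $0$ and $n+1$ are pinned. The others have displacements
$u_{ij}=(x_{ij},y_{ij})$. For the bar between joints $a$ and $a'$, put
\[
(\mat Eu)_{aa'}=(z_{a'}-z_a)\cdot(u_{a'}-u_a).
\]
This defines a sparse square matrix $\mat E$ of order $2n^2$.

Suppose that the entries of $\mat Eu$ on the horizontal bars vanish. Then
$x_{ij}=x_j$ does not depend on $i$. With
$\mat T=\operatorname{tridiag}(-1,2,-1)$, the entries on the bars of column $i$ sum to
\begin{equation}\label{eq:column}
\sum_{j=0}^n(\xi_{i,j+1}-\xi_{ij})(x_{j+1}-x_j)=\tfrac1{100}(\mat G\mat Tx)_i .
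\end{equation}
Let $e$ have the entry $b_i/100$ on the lowest bar of column $i$, and zero elsewhere.
If $\mat Eu=e$, then $w=\mat Tx$ solves $\mat Gw=b$.

The same computation bounds $\mat E^{-1}$. Let $|\mat Eu|\le1$ and $x_j=x_{1j}$. Then
$x_{ij}=x_j+O(n)$, and summing over column $i$ gives $(\mat G\mat Tx)_i=O(n^2)$. Hence
$|x|\lesssim\kappa n^{9/2}$. Summing along the columns then bounds the $y_{ij}$, and
$\|\mat E^{-1}\|_2\lesssim\kappa n^7$. Put $s_0=1/(10\kappa n^7)$ and
$\ell_1=\log(1/s_0)$.

(ii) \emph{The polygon.} Replace the bar of length $l$ and direction $t$ starting at
$z_a$ by
\[
\{z_a+st+s't^\perp:\ s_0\le s\le l-s_0,\ \ |s'|\le\min(s,l-s)/4\}.
\]
Replace the joint $z_a$ by the convex octagon with vertices
$z_a+s_0(t\pm t^\perp/4)$. Here $t$ runs through the four bar directions at $z_a$,
with coordinate directions standing in for missing bars. Cut each octagon into eight
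triangles from $z_a$. Cut each half of a bar into trapezoids, at distances from the
joint that grow from $s_0$ to $l/2$ with a ratio between $2$ and $4$. Split each
trapezoid along a diagonal.

This gives a shape-regular conforming mesh with $O(\ell_1)$ triangles per bar, and
the polygon has $(n-1)^2$ holes. Clamp one boundary edge of each pinned octagon, and
leave the rest of the boundary free. In each octagon choose a triangle $K_a$, taking
the one with the clamped edge if there is one. For the unpinned joints define
$(\mat L\gamma)_a=r_{K_a}(\gamma)(z_a)$.

(iii) \emph{The energies are comparable.} Fix a bar with direction $t$. For $r\in\RM$
the function $t\cdot r$ is constant on the axis of the bar. The triangles $K_a$ and
$K_{a'}$ are joined by a chain of $O(\ell_1)$ triangles, each within distance $O(h_K)$
of the axis. For consecutive triangles $K,K'$, the square of $t\cdot(r_K-r_{K'})$ on
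the axis is therefore $O(A_K(\gamma)+A_{K'}(\gamma))$. At a pinned joint,
$|r_{K_a}(z_a)|^2\lesssim A_{K_a}(\gamma)$. Summing along the chains gives
\begin{equation}\label{eq:low}
|\mat E\mat L\gamma|^2\lesssim\ell_1\,\mat H[\gamma]\qquad\text{for all }\gamma .
\end{equation}

Conversely, let $u$ be given. Translate each octagon by $u_a$. On a bar put
$\omega=t^\perp\cdot(u_{a'}-u_a)/l$, and move its two halves by the rigid motions
$u_a+\omega(x-z_a)^\perp$ and $u_{a'}+\omega(x-z_{a'})^\perp$. These differ from each
other by the constant $(t\cdot(u_{a'}-u_a))t$. At the ends of the bar they differ from
the translations by $O(s_0|\omega|)$. Let $\gamma$ be the trace of this piecewise rigid
field, taken from the octagon on its edges and from either side at the middle of a
bar. Then
\begin{equation}\label{eq:up}
\mat L\gamma=u,\qquad
\mat H[\gamma]\lesssim|\mat Eu|^2+s_0^2|u|^2\lesssim|\mat Eu|^2 .
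\end{equation}

(iv) \emph{The iteration.} We minimize $\Phi(u)=|\mat Eu-e|^2$, starting from $u=0$.
Given $u$, put $g=\mat E^\trans(e-\mat Eu)$ and $\gamma=\mat H^{-1}\mat L^\trans g$. Let
$\widetilde\gamma$ be the result of a rough solve for $\gamma$, and put
$v=\mat L\widetilde\gamma$. By \eqref{eq:low} and \eqref{eq:up},
\[
g\cdot v\ge\tfrac12\mat H[\gamma],\qquad
|\mat Ev|^2\lesssim\ell_1\mat H[\gamma],\qquad
\mat H[\gamma]=\sup_{\gamma'}\frac{(g\cdot\mat L\gamma')^2}{\mat H[\gamma']}
\gtrsim\sup_{u'}\frac{(g\cdot u')^2}{|\mat Eu'|^2}=\Phi(u).
\]
An exact line search in the direction $v$ lowers $\Phi$ by
$(g\cdot v)^2/|\mat Ev|^2\gtrsim\Phi(u)/\ell_1$. Initially $\Phi^{1/2}\le|b|\le|w|$.
The error in $\mat Tx$ is $O(\kappa n^7\Phi^{1/2})$. Hence
$O(\ell_1\log(n\kappa/\varepsilon))$ steps suffice.
\end{proof}

\begin{remark}
Suppose that a solver for all shape-regular planar meshes had cost $N+m^s$ up to
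logarithmic factors, with $s\ge1$. By Theorem~\ref{thm:hard} it would solve all
polynomially conditioned dense systems of order $n$ in $n^{2s}$ operations, up to
logarithmic factors. The exponent $s=3/2$ of Theorem~\ref{thm:main} corresponds to
classical Gaussian elimination. Theorem~\ref{thm:hard} is a reduction and not an
unconditional lower bound, and we do not claim that $3/2$ is optimal when fast matrix
multiplication is allowed.
\end{remark}

\section{Conclusion}\label{sec:end}
For the planar generalized Stokes and elasticity equations with constant
coefficients, the condensed $H$(div)-conforming HDG system of fixed degree has a
block-diagonal preconditioner that is uniform over all polygons, shape-regular meshes,
parameters and edgewise boundary conditions of the types considered. The Korn and
inf-sup constants of the domain are absorbed by a coarse problem, which is solved
exactly. After a preprocessing of the mesh in $O(N\log N)$ operations, the cost is
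linear when the number of holes is $O(N^{2/3}/\log^2N)$. With many holes and graded
meshes, the problem contains dense linear systems. The factorization uses planarity
in an essential way, and our argument does not extend to three dimensions or to
arbitrary material interfaces.

\end{document}
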